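# Optimal Selection for a Predefined Ranking in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the cost of selecting the sublist of highest ranking quality from $n$ items whose order is fixed. The known exact algorithms take quadratic time in the worst case, which has been a main reason to use approximations and learned filters instead. We give deterministic near-linear algorithms for DCG, its reciprocal-rank version, ERR and RBP, at a cost polynomial in the number of digits of precision, and for all log-concave position weights. For DCG@$k$, we reduce the cost from $O(nk)$ to $\tilde O(n\sqrt k)$. For arbitrary log-convex weights we obtain $\tilde O(n^{3/2})$, and show that a smaller exponent would yield truly subcubic triangle detection. Finally, we construct a convex discount, asymptotically equal to that of DCG, which requires essentially quadratic time under the Strong Exponential Time Hypothesis.

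## 1. Introduction

When a user sorts search results by price or by date, the system controls only which results appear. Each result it shows adds some relevance and pushes all later results to less visible positions. Finding the best trade-off is the combinatorial core of *learning to select with order* (LSO), introduced by Ustimenko et al. (2019).

Spirin et al. (2015) solved this task by a dynamic program with one state for each pair of an item and a position. Ustimenko et al. (2019) call it the Exact Quadratic Complexity Algorithm (EQA). They use it to produce training labels and an ideal benchmark. They rule it out for serving queries, because it is quadratic and needs the whole list. They also prove that their smoothed objectives can have spurious local maxima whenever the position weights are strictly log-convex or strictly log-concave.

We show that the same two conditions make the *global* maximum cheap to compute. Table 1 gives an example. In each row, the states where the item should be selected form a final segment. One number per item therefore describes all decisions, and the difficulty is to find these numbers without filling in the table.

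*Table 1.* Best gain from items $i,\dots,4$ when the next free position is $j$, for weights $1/j$. Bold entries select item $i$.

| Item $i$ | Relevance | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|---|
| 1 | 6 | **12.5** | | | |
| 2 | 3 | 12 | 6.5 | | |
| 3 | 5 | 12 | **6.5** | **4.67** | |
| 4 | 12 | **12** | **6** | **4** | **3** |

The paper makes **four contributions**:

(1) We compute the optimal selection in near-linear time for DCG, DCG-RR and ERR, see Section 4.1.

(2) By a different method, we do the same for all log-concave weights, including RBP, truncated at any depth, see Section 4.2.

(3) We obtain time $\tilde O(n^{3/2})$ for arbitrary log-convex weights and $\tilde O(n\sqrt k)$ for DCG@$k$, see Sections 4.3 and 4.4.

(4) We prove conditional lower bounds which show that the near-linear bound cannot be expected for all log-convex weights, nor any truly subquadratic bound for all convex weights, see Section 5.

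## 2. Problem Setting

### 2.1. Selection Problem Formulation

Items $1,\dots,n$ have relevances $r_i\ge0$. A *selection* is a set $S=\{i_1<\dots<i_m\}$. An additive measure with position weights $w_j$ assigns it the quality

$$Q(S)=\sum_{l=1}^m w_l\,r_{i_l}.$$

The standard weights are $1/\log_2(j+1)$ for DCG (Järvelin & Kekäläinen, 2002), $1/j$ for DCG-RR, and $q^{j-1}$ with fixed rational $q\in(0,1)$ for RBP (Moffat & Zobel, 2008). We also consider the non-additive measure of Chapelle et al. (2009), in which $r_i\in[0,1]$:

$$\mathrm{ERR}(S)=\sum_{l=1}^m\frac{r_{i_l}}{l}\prod_{h<l}(1-r_{i_h}).$$

The task is to maximize the quality over $S$. When relevances are unknown, the expected value of $Q$ is obtained by substituting their conditional means, so the same task arises.

Weights are positive, except that *truncation at depth* $k\le n$ sets $w_j=0$ for $j>k$. There is no truncation unless stated. Put $\rho_j=w_{j+1}/w_j$. The weights are *log-convex* if $\rho_j$ is non-decreasing, and *log-concave* if it is non-increasing.

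### 2.2. Precision and Running Time

For general weights, all $r_i$ and $w_j$ are integers below $2^b$, and we require an exactly optimal selection. For the four named measures, the $r_i$ are multiples of $2^{-b}$ in $[0,1]$, and we require a *$2^{-b}$-optimal* selection, whose quality is within $2^{-b}$ of the maximum. This is also what EQA delivers in finite precision.

The notation $\tilde O$ hides factors polynomial in $b$ and $\log n$, including the cost of arithmetic. All our algorithms are deterministic.

### 2.3. Analysis

For $1\le j\le i\le n+1$, let $V_i(j)$ be the largest gain from items $i,\dots,n$ when the next free position is $j$. Then $V_{n+1}=0$ and

$$V_i(j)=\max\{V_{i+1}(j),\ r_iw_j+V_{i+1}(j+1)\}. \tag{1}$$

For $j<i$, define $\Delta_i(j)=V_i(j)-V_i(j+1)$ and $t_i(j)=\Delta_i(j)/w_j$. Selecting item $i$ at position $j$ is better than skipping it exactly when $r_i>t_{i+1}(j)$. With $x^+=\max\{x,0\}$, Equation 1 gives

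$$V_i(j)=V_{i+1}(j+1)+w_j\max\{r_i,t_{i+1}(j)\},$$
$$V_i(j+1)=V_{i+1}(j+1)+w_{j+1}\,(r_i-t_{i+1}(j+1))^+ .$$

Subtracting, we obtain

$$t_i(j)=\max\{r_i,t_{i+1}(j)\}-\rho_j\,(r_i-t_{i+1}(j+1))^+. \tag{2}$$

**Proposition 1** *The thresholds $t_i(j)$ are non-increasing (non-decreasing) in $j$ for all lists and all $i$ if and only if the weights are log-convex (log-concave).*

*Proof.* Let $\rho$ be non-decreasing and $t_{i+1}$ non-increasing. The maximum in Equation 2 is non-increasing in $j$. The subtracted term is a product of two non-negative non-decreasing functions. Hence $t_i$ is non-increasing, and induction from the constant function $t_{n+1}$ applies. In the log-concave case all directions are reversed. The converse follows from $t_n(j)=r_n(1-\rho_j)$. ∎

The proof does not require the weights to decrease. Let $J_i$ be the least $j\le i$ with $r_iw_j>\Delta_{i+1}(j)$, or $i+1$ if there is none.

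**Corollary 1** *For log-convex weights, it is optimal to select item $i$ exactly when the next free position is at least $J_i$. The array $V_i$ is obtained from $V_{i+1}$ by deleting entry $J_i$, renumbering the entries, and adding $r_iw_j$ to each entry $j\ge J_i$.*

## 3. Related Work

The algorithm of Spirin et al. (2015) takes $O(n^2)$ operations, or $O(nk)$ under truncation. Nardini et al. (2019; 2021) accelerate it by pruning the list first, either losslessly or with a factor $1-\varepsilon$ in quality. Their approximation bound is polynomial in $1/\varepsilon$, whereas ours are polynomial in $\log(1/\varepsilon)$. To our knowledge, neither a truly subquadratic worst-case bound for optimal DCG selection nor a superlinear conditional lower bound for the selection problem was known.

Ustimenko et al. (2019, Proposition 1) show that an optimal selection is described by a threshold that does not increase along the *original* list. Our Proposition 1 concerns the other coordinate, the position in the *selected* list.

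The closest algorithmic precedent we know is the programming contest problem with weights $w_j=j$ (Codeforces, 2015). Its folklore solution proves that each row of the dynamic program has one switching point, and stores the row in a balanced tree. Section 4.1 follows this plan, using shifted local expansions in the spirit of Greengard & Rokhlin (1987).

We also borrow several general techniques. Section 4.2 splits a dynamic program at its middle, as in Hirschberg (1975). Ahmad et al. (2024) combine a single decision boundary with fast convolution, as we do in Section 4.3. Section 4.4 uses monotone matrix searching on grid graphs (Aggarwal et al., 1987; Apostolico et al., 1990) and, like Klein (2005), a family of optimal-path trees whose edges change rarely. For ERR we use a deterministic form of controlled perturbation (Halperin & Shelton, 1998).

Our quadratic lower bound follows the route through orthogonal vectors (Williams, 2005) that is standard for string alignment (Backurs & Indyk, 2015; Bringmann & Künnemann, 2015). Here, however, the score of a match is a product of two numbers, and one of the two sequences is fixed, decreasing and convex.

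## 4. Approach

### 4.1. Implicit Dynamic Programming for DCG and ERR

Call an integer polynomial *small* if its degree and the bit lengths of its coefficients are $\tilde O(1)$. Call weights *smooth* if they are given by a partition of the positions into $\tilde O(1)$ intervals and a small polynomial on each interval. The following lemma is proved in Section 1 of the supplementary material.

**Lemma 1** *For DCG and DCG-RR, one can compute in time $\tilde O(1)$ smooth log-convex weights such that every optimal selection for them is $2^{-b}$-optimal for the original measure. The same holds if both are truncated at depth $k$.*

**Storing a row** We need an array of at most $n+1$ integers that supports three operations: read entry $j$; delete entry $j$ and renumber; add $A(j)$ to all entries $j$ of an interval, where $A$ is a small polynomial.

Place the initial entries at the leaves of a balanced binary tree. Each node stores its number of undeleted leaves and a polynomial label $A$. The label means that $A(l)$ is still to be added to the node's $l$-th undeleted leaf.

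Whenever an operation descends through a node, it clears the label and passes it to the children. The left child receives $A(l)$. The right child receives $A(l+h)$, where $h$ is the count of the left child. A deletion changes only subtrees whose labels have just been cleared, so all labels remain valid. An interval is a union of $O(\log n)$ subtrees, each of which receives a shift of the added polynomial.

After $\tilde O(n)$ operations, each label is a sum of $\tilde O(n)$ small polynomials, each shifted by at most $n+1$. It is therefore small, and each operation takes time $\tilde O(1)$ in exact arithmetic.

**The algorithm** Start from $V_{n+1}=0$. For $i=n,\dots,1$, find $J_i$ by binary search, which is valid by Proposition 1. Then perform the update of Corollary 1, with one interval addition for each polynomial piece of the weights. A final pass from the top of the list recovers the selection from $J_1,\dots,J_n$.

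**Theorem 1** *For smooth log-convex weights, an optimal selection can be found in time $\tilde O(n)$. For DCG, DCG-RR and ERR, a $2^{-b}$-optimal selection can be found in time $\tilde O(n)$.*

The additive cases have just been proved. ERR needs its own monotonicity argument and control of rounding, see Section 2 of the supplementary.

### 4.2. Log-Concave Weights

For log-concave weights, smoothness is unnecessary, because a single threshold can be computed without the rest of its row.

**Theorem 2** *For log-concave weights truncated at any depth $k\le n$, an optimal selection can be found in time $\tilde O(n)$. For RBP at any depth, a $2^{-b}$-optimal selection can be found in the same time.*

*Proof.* Append $k$ items of zero relevance. We may then require exactly $k$ selected items. We solve this version for all positive log-concave integer weights $w_1,\dots,w_k$, decreasing or not, and again write $n$ for the length of the list.

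Use Equation 1 for all $j\le k$, with boundary values

$$V_i(k+1)=0,\qquad V_{n+1}(j)=-M\sum_{l=j}^k w_l,\qquad M=1+\max_j w_j\sum_i r_i .$$

When enough items remain, $V_i(j)$ is the best gain from filling all of the positions $j,\dots,k$. We have $t_{n+1}=-M$. Equation 2 holds for $j<k$, and it holds for $j=k$ without its last term. As in Proposition 1, every $t_i$ is non-decreasing.

**Computing one threshold** We claim that, for any $\lambda$,

$$\Delta_i(j)>\lambda\iff
\begin{cases}
\Delta_{i+1}(j)>\lambda, & r_iw_j\le\lambda,\\
\text{true}, & r_iw_j>\lambda,\ j=k,\\
\Delta_{i+1}(j+1)>\lambda-r_i(w_j-w_{j+1}), & r_iw_j>\lambda,\ j<k.
\end{cases} \tag{3}$$

For $j=k$ this is immediate, so let $j<k$ and $\tau=\lambda/w_j$.

Suppose $r_i\le\tau$. If $t_{i+1}(j)>\tau$, then $t_{i+1}(j+1)>r_i$, and Equation 2 gives $t_i(j)=t_{i+1}(j)>\tau$. Otherwise it gives $t_i(j)\le\tau$.

Suppose $r_i>\tau$. The last condition in Equation 3 says that $r_i-\rho_j(r_i-t_{i+1}(j+1))>\tau$. If $t_{i+1}(j+1)\ge r_i$, both this expression and $t_i(j)$ are at least $r_i$. Otherwise $t_{i+1}(j)<r_i$ as well, and the expression equals $t_i(j)$. This proves the claim.

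One pass over the list thus compares $\Delta_i(j)$ with $\lambda$. As $\Delta_i(j)$ is an integer with $O(b+\log n)$ bits, bisection finds it in time $\tilde O(n)$.

**Splitting the list** Let $h=\lfloor n/2\rfloor$. Let $f(c)$ be the best gain from filling positions $1,\dots,c$ from the first $h$ items. Let $g(c)$ be the best gain from filling positions $c+1,\dots,k$ from the other items. Here $\max\{0,k-n+h\}\le c\le\min\{k,h\}$.

The quotient $(g(c)-g(c-1))/w_c=-t_{h+1}(c)$ is non-increasing in $c$. Next, reverse the first $h$ items and the weights, which preserves log-concavity. Then $(f(c)-f(c-1))/w_c$ is the threshold $t_1(k+1-c)$ of the reversed instance, so it is also non-increasing in $c$.

Consequently, the positive increments of $f+g$ precede all the others, and each increment can be computed in time $\tilde O(n)$. Binary search finds the best $c$, and we recurse on the two halves with their respective weights. There are $O(\log n)$ levels, each of total cost $\tilde O(n)$. The rounding needed for RBP is given in Section 1 of the supplementary. ∎

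### 4.3. Arbitrary Log-Convex Weights

**Theorem 3** *For log-convex weights, an optimal selection can be found in time $\tilde O(n^{3/2})$.*

*Proof.* Process blocks of at most $B=\lceil\sqrt n\rceil$ items from the bottom of the list, storing the row just after the current block explicitly. Suppose the numbers $J$ of the later items in the block are known. Then any $V_{i+1}(j)$ can be evaluated in $O(B)$ operations, by following Corollary 1 to the end of the block. Binary search therefore finds all $J_i$ of the block in time $\tilde O(B^2)$.

It remains to compute the row at the start of the block. Each map $j\mapsto j+\mathbb 1\{j\ge J_i\}$ is increasing. Hence each item is selected for a final segment of the starting positions, and binary search finds all these segments in time $\tilde O(B^2)$. They cut the starting positions into at most $B+1$ intervals, on each of which a fixed subsequence $i_1<\dots<i_c$ is selected.

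On such an interval, the required value is $\sum_l r_{i_l}w_{j+l-1}$ plus entry $j+c$ of the stored row. For an interval of length $\ell$, one fast integer convolution gives all these sums in time $\tilde O(\ell+B)$. A block thus costs $\tilde O(n+B^2)$, and there are $O(\sqrt n)$ blocks. ∎

### 4.4. Truncated DCG

Truncation destroys log-convexity, so Corollary 1 no longer applies. We recover monotonicity by fixing how many items a block contributes.

**Theorem 4** *For smooth log-convex weights truncated at depth $k\le n$, an optimal selection can be found in time $\tilde O(n\sqrt k)$. For DCG@$k$ and DCG-RR@$k$, a $2^{-b}$-optimal selection can be found in the same time.*

*Proof.* By Lemma 1, it suffices to prove the first statement. Consider a block of $B\le k$ items, numbered $1,\dots,B$. For $0\le c\le B-i+1$ and $j+c\le k+1$, let $F_i(j,c)$ be the best gain from placing exactly $c$ of the items $i,\dots,B$ at positions $j,\dots,j+c-1$.

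For $c\ge1$, put $t_i(j,c)=(F_i(j,c)-F_i(j+1,c-1))/w_j$. The derivation of Equation 2 gives

$$t_i(j,c)=\max\{r_i,t_{i+1}(j,c)\}-\rho_j\,(r_i-t_{i+1}(j+1,c-1))^+ .$$

Here the maximum is replaced by $r_i$ if $c=B-i+1$, and the last term is absent if $c=1$. The induction of Proposition 1 shows that $t_i(j,c)$ is non-increasing in $j$ for each fixed $c$.

The number $e=j+c$ stays constant as we select or skip items. Regard the pairs $(i,c)$ as nodes, terminal when $c=0$. By the monotonicity just proved, each non-terminal node has a switching value $E(i,c)$ such that its optimal outgoing edge is as follows:

- For $e\ge E(i,c)$, it leads to $(i+1,c-1)$ with gain $r_iw_{e-c}$.
- For $e<E(i,c)$, it leads to $(i+1,c)$ with gain $0$.

The first case always applies if $c=B-i+1$. The value $F_i(j,c)$ is the total gain along the path from $(i,c)$ with parameter $e=j+c$.

View each gain as a small polynomial in $e$. The edge of a node, meaning its target and its polynomial, then changes only $\tilde O(1)$ times as $e$ grows. Let $e$ range over $[1,2^{\lceil\log_2(k+1)\rceil}]$, using the edge of the nearest valid value when $e\notin[c+1,k+1]$.

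**Shortcuts** Call a dyadic interval $I$ *quiet* for a non-terminal node if the node's edge is the same for all $e\in I$. Each node has $\tilde O(1)$ maximal quiet intervals. The *$I$-walk* from a node follows edges as long as $I$ is quiet for the current node. For each node and each of its maximal quiet intervals $I$, we store a *shortcut*: the endpoint of its $I$-walk and the sum of the polynomials along it.

Any $I$-walk can be performed with $O(\log k)$ shortcuts. At the current node, take the shortcut of the maximal quiet interval $I'\supseteq I$. At its endpoint $I'$ is not quiet. So, if the walk continues, the next maximal quiet interval containing $I$ is strictly smaller than $I'$. Taking $I=\{e\}$, we evaluate $F_i(j,c)$ in time $\tilde O(1)$.

Build the structure for $i=B,\dots,1$. Each $E(i,c)$ is found by binary search, using evaluations of $F_{i+1}$. Each new shortcut is one edge followed by a walk among finished nodes. The total cost is $\tilde O(B^2)$.

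**Joining blocks** Let $W(e)$ be the best gain from the items after the block when the next free position is $e\le k+1$. The corresponding value before the block is

$$\max_{j\le e\le\min\{j+B,\,k+1\}}\ F_1(j,e-j)+W(e).$$

Its least maximizer $e^*(j)$ is non-decreasing in $j$. Indeed, suppose $j<j'$ and $e^*(j)>e^*(j')$. The next free positions of the two optimal selections grow in steps of $0$ or $1$, so they coincide somewhere in the block. Exchanging the continuations there preserves the sum of the two values. Both new selections are then optimal, contradicting the minimality of $e^*(j)$.

We therefore find $e^*$ for the middle $j$ by scanning, and recurse on both sides with restricted ranges of $e$. This takes $O(k\log k)$ evaluations. Blocks of at most $\lceil\sqrt k\rceil$ items thus cost $\tilde O(k)$ each, and $\tilde O(n\sqrt k)$ in total.

The stored maximizers determine the starting position and the number of selected items in each block. The ordinary dynamic program recovers those items in $O(B^2)$ operations per block. ∎

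## 5. Lower Bounds

**The role of smoothness** The gap between Theorems 1 and 3 is explained by the following reduction (see Section 3 of the supplementary for the proof).

**Theorem 5** *Suppose that an optimal selection can be found in time $\tilde O(n^\gamma)$, $\gamma\ge1$, for all decreasing log-convex weights. Then a triangle in an $N$-vertex graph can be detected in time $\tilde O(N^{2\gamma})$.*

An exponent below $3/2$ would thus give truly subcubic triangle detection. This is known only through fast matrix multiplication; see Cui et al. (2026) for recent combinatorial bounds. A near-linear algorithm would give time $\tilde O(N^2)$, which to our knowledge no method achieves.

**The role of log-convexity** The Orthogonal Vectors problem (OV) asks whether two sets of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one from each set. It is conjectured to have no algorithm with time $N^{2-\varepsilon}\mathrm{poly}(D)$. The Strong Exponential Time Hypothesis (SETH) states that no single $\varepsilon>0$ allows satisfiability of CNF formulas with $m$ variables to be decided in time $O(2^{(1-\varepsilon)m})$ for every fixed clause width (Impagliazzo & Paturi, 2001).

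**Theorem 6**

*1) OV reduces in time $\tilde O(ND^2)$ to optimal selection with $n=O(ND^2)$, $b=O(\log n)$ and decreasing convex weights.*

*2) There is one explicit decreasing convex sequence $w_j=(1+o(1))/\log_2(j+1)$ for which, under SETH, a $2^{-b}$-optimal selection cannot be found in time $\tilde O(n^{2-\varepsilon})$ for any $\varepsilon>0$.*

The proof is in Section 4 of the supplementary. Under either hypothesis, EQA has the optimal exponent among algorithms for general convex weights.

## 6. Conclusions

Table 2 summarizes the results. Optimal selection is near-linear for the standard untruncated measures, although it is conditionally quadratic for a convex discount very close to DCG.

*Table 2.* Complexity of optimal selection.

| Measure or weights | Dynamic program | This paper | Barrier |
|---|---|---|---|
| DCG, DCG-RR, ERR | $n^2$ | $\tilde O(n)$ | input size |
| Log-concave or RBP, depth $k$ | $nk$ | $\tilde O(n)$ | input size |
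| DCG@$k$, DCG-RR@$k$ | $nk$ | $\tilde O(n\sqrt k)$ | open |
| Log-convex | $n^2$ | $\tilde O(n^{3/2})$ | triangle detection |
| Convex | $n^2$ | $n^{2-o(1)}$ needed | OV or SETH |

The bounds are asymptotic, and we have neither optimized the logarithmic factors nor run experiments. Like EQA, our algorithms need the scores of all candidates. They remove the running-time obstacle identified by Ustimenko et al. (2019), but not the one caused by distributed storage. Whether DCG@$k$ admits near-linear time for all $k$ remains open.

---

# Supplementary Material

## 1. Approximation of the Weights

**Proof of Lemma 1** Let $\omega(z)$ be $1/\log_2(1+z)$ or $1/z$. For an integer $a\ge1$, the function $\omega$ is analytic on the disc $|z-a|\le a/2$. It satisfies $|\omega|\le2$ there, since $|z|\ge1/2$ and $|\ln(1+z)|\ge\ln(3/2)$. By Cauchy's estimate, its Taylor polynomial of degree $d$ at $a$ has error at most $2^{1-d}$ on $[a,5a/4]$.

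The integers $1,\dots,n$ are covered by $O(\log n)$ such intervals. The Taylor coefficients are computable by power series inversion, in time polynomial in $d$, $\log n$ and the precision. For error at most $\varepsilon$, take $d=O(\log(1/\varepsilon))$ and round the coefficients to $O(d\log n)$ binary digits.

Choose $\varepsilon=2^{-b-3}(n+1)^{-4}$. On $[1,n]$ we have $\omega\ge1/n$, and $(\ln\omega)''(x)$ equals

$$\frac{1+\ln(1+x)}{(1+x)^2\ln^2(1+x)}\qquad\text{or}\qquad\frac1{x^2}.$$

Both are at least $(n+1)^{-3}$. The approximation changes each $\ln\omega(j)$ by at most $2n\varepsilon$, so it changes each second difference by at most $8n\varepsilon<(n+1)^{-3}$. The approximate weights are therefore log-convex.

The quality of any selection changes by at most $n\varepsilon$, with or without truncation. Thus a new optimum loses at most $2n\varepsilon\le2^{-b}$. Multiplying by the common denominators makes the polynomials and the relevances integral. ∎

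**Rounding for RBP** Put $\varepsilon=2^{-b}/(4n)$ and truncate the positions of weight below $\varepsilon$. Multiply each remaining $w_j$ by $e^{-\varepsilon j^2/n^2}$, so that the second differences of $\ln w_j$ become $-2\varepsilon/n^2$. Round to a common dyadic denominator, with error at most $\varepsilon^2/(100n^2)$.

Rounding changes the second differences by less than $\varepsilon/n^2$, so the result is log-concave. Each weight has changed by at most $2\varepsilon$, and a new optimum loses at most $4n\varepsilon=2^{-b}$. ∎

## 2. Proof of Theorem 1 for ERR

Put $s_i=1-r_i$ and $\delta_j=1/j-1/(j+1)$. Assume for now that every $s_i\in(0,1]$. The value function satisfies

$$V_i(j)=\max\{V_{i+1}(j),\ r_i/j+s_iV_{i+1}(j+1)\}.$$

For $U_i(j)=1/j-V_i(j)$, this becomes

$$U_{n+1}(j)=1/j,\qquad U_i(j)=\min\{U_{i+1}(j),\ s_i(\delta_j+U_{i+1}(j+1))\}.$$

In particular, $0<U_i(j)\le1$. Define $G_i(j)=\delta_j+U_i(j+1)$ and $\theta_i(j)=U_i(j)/G_i(j)$. Selecting item $i$ is optimal if $\theta_{i+1}(j)\ge s_i$, and skipping it is optimal if $\theta_{i+1}(j)\le s_i$.

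**Monotonicity** We show that both $U_i(j)/\delta_j$ and $\theta_i(j)$ are non-decreasing in $j$. For $i=n+1$, they equal $j+1$ and $1$. For the inductive step, write $U,G,\theta$ for row $i+1$, use primes for row $i$, and put $s=s_i$.

The ratio

$$\frac{U(j+1)}{\delta_j}=\frac{U(j+1)}{\delta_{j+1}}\cdot\frac{j}{j+2}$$

is non-decreasing. Hence so are $U(j+1)/G(j)$ and

$$\frac{U'(j)}{\delta_j}=\min\Big\{\frac{U(j)}{\delta_j},\ s\Big(1+\frac{U(j+1)}{\delta_j}\Big)\Big\}.$$

Since $U'=U\min\{1,s/\theta\}$, we also have

$$\frac{G'(j)}{G(j)}=1-\frac{U(j+1)}{G(j)}\Big(1-\frac{s}{\theta(j+1)}\Big)^+ .$$

This ratio is positive and non-increasing. Therefore $\theta'=\min\{\theta,s\}\,G/G'$ is non-decreasing, which completes the induction.

Row $i$ is thus obtained by deleting one entry $J_i$, renumbering, and applying $U\mapsto s_i(U+\delta_j)$ to the entries $j\ge J_i$.

**Reading a row approximately** Use the tree of Section 4.1, with labels that represent maps $U\mapsto\sigma U+A(l)$, composed in chronological order. Approximate the initial values and $\delta_j$ to error $\eta$, using piecewise polynomials as in the proof of Lemma 1. After each composition, round $\sigma$ within $[0,1]$ and round the coefficients of $A$. Keep enough digits that $\sigma$ and all values $A(l)$, $l\le n+1$, change by at most $\eta$.

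For an exact label, $\sigma$ and $A(l)$ lie in $[0,1]$, because an entry is updated at distinct positions and $\sum_j\delta_j=1$. By induction, a label composed of $m$ updates has error at most $(m-1)\eta$ in $\sigma$ and $m^2\eta$ in $A(l)$. For the second bound, composing labels of $m_1$ and then $m_2$ updates gives error at most

$$(m_1^2+m_2+m_2^2+1)\eta\le(m_1+m_2)^2\eta .$$

We can therefore read $U$ with error $O(n^2\eta)$. Since $G\ge(n+1)^{-2}$, we can read $\theta$ with error $O(n^6\eta)$. For $\log(1/\eta)=O(b+\log n)$, each operation takes time $\tilde O(1)$.

**Making exact decisions** To prevent wrong comparisons, we perturb $s_i$ while searching for $J_i$. This also removes the assumption $s_i>0$.

Let $\gamma=2^{-b-1}/n$. Start with a closed interval $I\subset(0,1]$ of length $\gamma/2$, all of whose points are within $\gamma$ of $1-r_i$. Set $j_-=0$ and $j_+=i+1$. We maintain that $\theta_{i+1}(j)\le\min I$ for $1\le j\le j_-$, and that $\theta_{i+1}(j)\ge\max I$ for $j_+\le j\le i$.

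While $j_+>j_-+1$, estimate $\theta_{i+1}$ at the middle index $j$, with error at most $|I|/6$.

- If the estimate is at most the midpoint of $I$, set $j_-=j$ and keep the upper third of $I$.
- Otherwise, set $j_+=j$ and keep the lower third.

Both steps preserve the invariant. There are $O(\log n)$ steps, so $|I|\ge\gamma/n^{O(1)}$ throughout, and the precision above suffices. Finally, set $J_i=j_+$ and replace $s_i$ by a dyadic number in $I$ with $O(b+\log n)$ digits.

By backward induction, all decisions are exactly optimal for the perturbed list. ERR is the expectation of a $[0,1]$-valued function of independent Bernoulli variables with means $r_i$. The perturbation therefore changes the quality of any selection by at most $n\gamma$, and the output loses at most $2n\gamma=2^{-b}$. ∎

## 3. Proof of Theorem 5

Let $A$ be the adjacency matrix of a graph on $\{0,\dots,N-1\}$, with vertices read modulo $N$. The list will consist of $N$ *anchors*, which must be selected, and optional *spacers*, which move the anchors.

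**Encoding common neighbors** Set $v_{4m^2+2y+1}=A(m,y)$ for $N\le m<3N$ and $0\le y<N$. These indices are distinct. All other $v_j$ are zero. For $0\le l,x,y<N$, put

$$p_l(x,y)=4(N+l+x)^2+2y+A(x,l+x).$$

Then $v_{p_l(x,y)}=A(x,l+x)A(l+x,y)$. Hence $\sum_l v_{p_l(x,y)}$ is the number of common neighbors of $x$ and $y$.

Order the pairs $(x,y)$ lexicographically. The number $p_0(x,y)$ strictly increases in this order. Each gap $p_{l+1}-p_l$ is positive, does not depend on $y$, and grows by at least $6$ when $x$ grows by $1$.

Take a list with anchors at $p_l(N-1,N-1)$ and spacers elsewhere, ending at the last anchor. Its length is $n=O(N^2)$. By the monotonicity of $p_0$ and of the gaps, there is a strictly increasing chain of non-empty spacer sets, one for each $(x,y)$, that places the anchors at $p_l(x,y)$. Number the spacers so that all these sets have the form $S_K=\{1,\dots,K\}$. Put $\chi_K=N+1$ if $S_K$ corresponds to an edge $(x,y)$, and $\chi_K=0$ otherwise, including for $S_0=\emptyset$.

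**Forcing the chain** We reward each spacer by its marginal cost along the chain, as in the greedy construction of Edmonds (1970). Let $\pi_l(S)$ be the position of anchor $l$ when all anchors and the spacer set $S$ are selected. With $H=2nN$, define

$$F(S)=\sum_l(n-\pi_l(S))^2,\qquad u_j=H(n-j)^2+v_j,$$
$$a_K=H\big(F(S_{K-1})-F(S_K)\big)+\chi_K-\chi_{K-1}.$$

All $a_K$ are positive. They can be computed in total time $\tilde O(n)$ by maintaining suffix sums of the anchor positions under suffix increments.

The function $F$ is quadratic in the indicators of the spacers. The coefficient $I_{K'K}$ of a product of two distinct indicators is at least $2$, because the list ends with an anchor. Therefore $\Phi(S)=\sum_l u_{\pi_l(S)}+\sum_{K\in S}a_K$ satisfies

$$\Phi(S)-HF(\emptyset)=-H\sum_{\substack{K'<K\\ K'\notin S,\ K\in S}}I_{K'K}+\sum_{K\in S}(\chi_K-\chi_{K-1})+\sum_l v_{\pi_l(S)} .$$

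If $S$ is not of the form $S_K$, the right side is at most $-2H+n(N+1)<0$. For $S=S_K$, it equals $\chi_K+\sum_l v_{\pi_l(S_K)}$. Hence its maximum exceeds $N+1$ exactly when the endpoints of some edge have a common neighbor.

**The selection instance** Let $X=n^{O(1)}$ bound all $u_j$ and $a_K$, and put $Z=2nX^2$. Give the anchors relevance $Z$, give spacer $K$ relevance $a_K$, and set $w_j=Z+u_j$. These weights decrease. The second differences of $u$ are at least $2H-2\ge1$, so

$$w_{j-1}w_{j+1}-w_j^2\ge Z-X^2>0,$$

and the weights are log-convex.

Each selected anchor contributes a term $Z^2$, and all other terms sum to at most $ZnX+nX^2<Z^2$. So an optimal selection contains every anchor. The quality of such a selection is $NZ^2+Z\Phi(S)$ plus a non-negative term at most $nX^2<Z$. An optimal selection therefore maximizes the integer $\Phi$, and reveals whether there is a triangle. All numbers have $O(\log n)$ bits. ∎

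## 4. Proof of Theorem 6

Let $\alpha^1,\dots,\alpha^N$ and $\beta^1,\dots,\beta^N$ be vectors in $\{0,1\}^D$. We may assume that $N$ exceeds a large constant. We may also assume that all $\beta^y$ have equally many ones: append to each $\beta^y$ its complement, and to each $\alpha^x$ zeros. Put $P=3D+2$, and let $T=2^\ell$ be the least power of two with $T\ge100NP^2$.

**The weights** Define $\bar w_{2^h}=1/(h+1)$ for $h\ge0$, and interpolate geometrically between consecutive powers of two. The ratio on $[2^h,2^{h+1}]$ is $q_h=((h+1)/(h+2))^{2^{-h}}$. It increases with $h$, and $1-q_h=\Theta(2^{-h}/(h+1))$. Thus $\bar w_j\sim1/\log_2(j+1)$, and both $\bar w_j-\bar w_{j+1}$ and the second differences of $\bar w$ are $\Omega(j^{-2}\log^{-3}j)$. Write $q=q_\ell$, and note that $1-q\le1/T$.

For each $y$, form the word of length $P$

$$(-\beta^y_1,\dots,-\beta^y_D,\ 1,\ \underbrace{-1,\dots,-1}_{D},\ \underbrace{0,\dots,0}_{D+1}).$$

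Write these words cyclically at positions $T,\dots,2T-1$, obtaining a sequence $v_j$. All words have the same mean $-\mu$, where $0\le\mu\le1$. On these positions, put

$$u_j=v_j+\mu,\qquad w_j=\bar w_j+T^{-4}u_j,$$

and elsewhere put $w_j=\bar w_j$. Then $|u_j|\le2$, and the partial sums of $u$ starting at $T$ have absolute value at most $2P$. For large $T$, the weights remain decreasing and convex.

**The list** It begins with $T-1$ *leading* items of relevance $T^2$. Each later item has a *surplus* $c_i$. First come $NP$ spacers, of surplus $0$. Then, for each $x$, come $D+1$ anchors with surpluses

$$\alpha^x_1+\tfrac1T,\ \dots,\ \alpha^x_D+\tfrac1T,\ 1+\tfrac1T,$$

which we call block $x$, followed by $P$ spacers. There are at most $3NP\le T$ non-leading items, which we number from $1$. Define

$$C_i=\sum_{h\ge i}c_h,\qquad \tau_i=(1-q)C_{i+1},\qquad r_i=c_i+\tau_i=C_i-qC_{i+1}.$$

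The $\tau_i$ are non-increasing. Since $C_1\le NP$, we have $0\le\tau_i\le1/(100P)$ and $r_i\le2$.

**Near-optimal selections** Omitting a leading item loses at least $T^2w_{T-1}$, while all other items together give at most $2T$. So every selection within $T^{-4}/2$ of the optimum contains all leading items.

Let $S$ be the set of selected non-leading items, and let $m_i$ count those before item $i$. The difference $q^{m_i}C_i-q^{m_{i+1}}C_{i+1}$ equals $q^{m_i}r_i$ for $i\in S$, and $q^{m_i}c_i$ otherwise. Telescoping gives

$$\sum_{i\in S}q^{m_i}r_i=C_1-\sum_{i\notin S}q^{m_i}c_i .$$

Under the weights $\bar w$, all selections containing every anchor thus have the same quality. Omitting an anchor loses at least $1/(T(\ell+2))$, whereas the perturbation contributes at most $4T^{-3}$ in absolute value. So every selection within $T^{-4}/2$ of the optimum also contains all anchors.

Consider any selection containing all leading items and anchors. Let $\sigma_x$ be the inner product of $(\alpha^x,1)$ with the $D+1$ entries of $v$ at the positions of block $x$. Summation by parts gives

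$$\Big|\sum_{i\in S}\tau_iu_{T+m_i}\Big|\le2P\tau_1\le\frac1{50}.$$

Also, $\sum_{i\in S}c_iu_{T+m_i}$ differs from $\mu C_1+\sum_x\sigma_x$ by at most $N(D+1)/T\le1/100$. Hence, for a constant $Q_0$ independent of the selection,

$$Q=Q_0+T^{-4}\Big(\sum_x\sigma_x+\xi\Big),\qquad|\xi|\le0.03. \tag{4}$$

**Detecting an orthogonal pair** A block covers at most one entry $+1$ of $v$. There are three cases:

- It covers none. Then $\sigma_x\le0$.
- One of its first $D$ anchors is at a $+1$. Then its last anchor is at a $-1$, so $\sigma_x\le0$.
- Its last anchor is at the $+1$ of word $y$. Then $\sigma_x=1-\langle\alpha^x,\beta^y\rangle$.

Without an orthogonal pair, therefore, $\sum_x\sigma_x\le0$.

Conversely, suppose $\langle\alpha^x,\beta^y\rangle=0$. Selecting fewer than $P$ spacers before each block lets us choose its position modulo $P$ freely. Align block $x$ with the start of a word, and every other block with the final zeros of a word. Then select a suitable multiple of $P$, at most $(N-1)P$, of further initial spacers to move block $x$ to word $y$. The sum of all the $\sigma$ values is now $1$.

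By Equation 4, a selection within $T^{-4}/2$ of the optimum has $\sum_x\sigma_x>0$ exactly when an orthogonal pair exists. This sum is directly computable from the selection. All margins used, including that of convexity, are inverse polynomial in $T$. We may therefore round to $O(\log T)$ digits and rescale, either to integers or to relevances in $[0,1]$. As $n<2T=O(ND^2)$, part 1 follows.

**One fixed discount** For each large $\nu$, let $N=2^\nu$. Index the coordinates by all clauses on at most $\sqrt\nu$ distinct variables out of $\nu$, including the empty clause. Then $D\le(2\nu+1)^{\sqrt\nu}=2^{o(\nu)}$. For each assignment $y$, let $\beta^y$ indicate the clauses that $y$ falsifies. It falsifies exactly one clause on each admissible set of variables, so all $\beta^y$ have equally many ones.

These vectors depend only on $\nu$. Different values of $\nu$ give different $T$, since $NP^2$ at least doubles with each step. We can thus apply all the perturbations to one sequence $\bar w$. They have size $O(j^{-4})$, so the resulting sequence $w$ is decreasing, convex and asymptotic to $1/\log_2(j+1)$. The analysis above still applies, as perturbations below position $T$ only change $Q_0$.

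Now take a CNF formula of fixed width on $2\nu$ variables, with no tautological clauses. For each assignment $x$ to the first $\nu$ variables, let $\alpha^x$ indicate the clauses of the residual formula. Then $(x,y)$ satisfies the formula exactly when $\langle\alpha^x,\beta^y\rangle=0$.

The resulting list has length $2^{\nu+o(\nu)}$ and is constructed in time $2^{\nu+o(\nu)}$, with $b=O(\nu)$. An $\tilde O(n^{2-\varepsilon})$ algorithm for $w$, with $0<\varepsilon<1$, would decide satisfiability on $m=2\nu$ variables in time $2^{(1-\varepsilon/2+o(1))m}$ for every fixed width. This contradicts SETH. ∎
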